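# A one-point proof of entropy upper bounds for incrementally stable systems under disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Chong's upper bounds on the estimation entropy of incrementally stable and incrementally practically stable systems under disturbances. Under the stability hypotheses, any single initial state is an approximating set on every time horizon. The entropies are therefore zero, and no bound on the Jacobian is needed. One of the four bounds is understood as in the lemma from which Chong derives it, with the same disturbance acting on both trajectories. With two independent disturbances, that bound is proved whenever finite approximating sets exist, except at one critical accuracy, where an example shows that it can fail. The accompanying lower bounds are proved in corrected form for initial sets of positive volume.

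## I. Introduction

The entropy of a dynamical system measures how quickly a list of reference trajectories has to grow if it is to describe all trajectories over longer and longer times. In networked control and estimation, this growth indicates how much information must cross the communication channel.

Counting reference trajectories goes back to Bowen [2] and Dinaburg [3]. Entropy was brought to feedback control by Nair et al. [4], and versions that count control functions were developed for invariance in [5] and for practical stabilization in [6]. Liberzon and Mitra [7] introduced estimation entropy for systems without inputs. Sibai and Mitra [8] treated systems with inputs, using a count that includes the variety of the input signals.

Chong [1] defined estimation entropies for disturbed systems in which only initial states are counted. The result that concerns us is [1, Theorem 1], which bounds these entropies from above under four incremental stability hypotheses. Its proof, the only one we know of, follows [7, Proposition 2] and is close to that of [6, Theorem 3.1]. A matrix measure controls the separation of solutions. The initial set is then covered by balls whose radius depends on the horizon, and the number of balls is estimated through the box dimension.

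We remove all three steps. In the practical case, stability bounds the distance between *any* two solutions that start in the initial set, a distance $r$ apart, by $\beta(r,t)+\varepsilon$. Approximation asks for *some* reference solution at distance less than $\beta(r+\varepsilon,t)+\varepsilon$. Since
$$\beta(r,t)<\beta(r+\varepsilon,t),$$
one reference point is enough, and the entropy is zero. This is the whole proof, and it gives the exact value under fewer assumptions. Its model is the classical argument that isometries and contractions have zero topological entropy, because one spanning set serves for all horizons (see, e.g., [9, Chapter 3]). Our contribution is to observe that this principle settles the theorem of [1].

Two statements in [1] need correction. Case (iii) of the upper bounds is printed in a form that differs from what its supporting lemma provides, and the exponential lower bounds are too large. We deal with both, separately from the main proof.

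Sections II–IV fix the notation, the stability properties and the entropies. Approximating sets are found in Section V, and the bounds are stated in Section VI. Section VII draws a consequence for state estimation, and Section VIII concludes. The proofs are collected in the Appendix, where the main result takes up only parts A and B.

## II. Preliminaries

### A. Notation

- The infinity norm on $\mathbb R^n$ is written $|\cdot|$, and $B(y,\delta)$ is the closed ball with centre $y$ and radius $\delta$.
- A *$\delta$-cover* of $K$ is a finite set $S\subset K$ with $K\subset\bigcup_{y\in S}B(y,\delta)$. A compact set has one for every $\delta>0$.
- A continuous function $\beta:[0,\infty)^2\to[0,\infty)$ belongs to $\mathcal{KL}$ if each $\beta(\cdot,t)$ vanishes at $0$ and is strictly increasing, and each $\beta(r,\cdot)$ is non-increasing with limit $0$.
- When a number $\alpha>0$ appears in the place of a $\mathcal{KL}$ function, it stands for $(r,t)\mapsto e^{-\alpha t}r$.

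### B. Matrix measures

The matrix measure of the infinity norm is $\mu(A)=\max_i\big(a_{ii}+\sum_{j\ne i}|a_{ij}|\big)$. It is needed only to compare our results with those of [1].

## III. Problem formulation

As in [1], we study
$$\dot x=f(x,d),\qquad x(0)\in K, \tag{1}$$
where $K\subset\mathbb R^n$ is nonempty and compact, and $f$ is $C^1$ in $x$ with Jacobian $f_x$. The set $\mathcal D$ of disturbances consists of the measurable, locally essentially bounded functions with values in a closed set $D\ni0$. The solutions $x(t,x_0,d)$ are assumed to be unique and defined for all $t\ge0$. The further assumptions of [1], that $K$ is convex and $f(0,0)=0$, are not needed, though our examples satisfy them.

For $x_0,y\in K$ and $d,d'\in\mathcal D$, we write throughout
$$r:=|x_0-y|,\qquad \Delta(t):=|x(t,x_0,d)-x(t,y,d')|.$$

**Definition 1** (cf. [1, Definition 1]). Let $\beta\in\mathcal{KL}$ and $\varepsilon>0$. System (1) is

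- *$(\beta,K)$-incrementally stable* if $\Delta(t)\le\beta(r,t)$ for all $t\ge0$, all $x_0,y\in K$ and all $d=d'\in\mathcal D$;
- *$(\beta,K,\varepsilon)$-incrementally practically stable* if $\Delta(t)\le\beta(r,t)+\varepsilon$ for all $t\ge0$, all $x_0,y\in K$ and all $d,d'\in\mathcal D$. □

In [1] both inequalities are strict, which the first cannot be when $x_0=y$. Allowing equality only weakens our hypotheses.

The bounds of [1] also assume a constant $\bar\mu$ with $\mu(f_x)\le\bar\mu$ on $K\times D$. They are expressed through
$$\bar c:=\max\{\bar\mu,0\},\qquad M:=\max\{\bar\mu,-\alpha\}. \tag{2}$$
We do not make this assumption.

## IV. Estimation entropy

**Definition 2.** Let $T,\varepsilon>0$ and $\beta\in\mathcal{KL}$. With respect to $(T,\beta,K,\varepsilon)$, a finite set $S\subset K$ is

- *asymptotically approximating* if for all $x_0\in K$ and $d=d'\in\mathcal D$ there is $y\in S$ with
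$$\Delta(t)<\beta(r+\varepsilon,t),\qquad t\in[0,T]; \tag{3}$$
- *practically approximating* if for all $x_0\in K$ and $d,d'\in\mathcal D$ there is $y\in S$ with
$$\Delta(t)<\beta(r+\varepsilon,t)+\varepsilon,\qquad t\in[0,T]; \tag{4}$$
- *practically approximating for a common disturbance* if the preceding condition holds whenever $d=d'$. □

The first two notions are [1, Definition 2]. The third is the property delivered by [1, Lemma 3].

Let $s_a$, $s_p$ and $s_c$ be the least cardinalities of such sets, in this order, with value $\infty$ if there is none. They are at least $1$, non-decreasing in $T$ and non-increasing in $\varepsilon$. Moreover, $s_c\le\min\{s_a,s_p\}$.

**Definition 3** (cf. [1, Definition 3]). The asymptotic and practical estimation entropies are
$$h_a(\beta,K):=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac1T\log s_a(T,\beta,K,\varepsilon),$$
$$h_p(\beta,K,\varepsilon):=\limsup_{T\to\infty}\frac1T\log s_p(T,\beta,K,\varepsilon).$$
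The entropy $h_c(\beta,K,\varepsilon)$ is defined like $h_p$, with $s_c$ in place of $s_p$. □

Our $h_p$ is written $h_{\varepsilon p}$ in [1].

## V. Existence of finite approximating sets

The main theorem rests on the following lemma alone.

**Lemma 1** (one point suffices). *Let $\beta\in\mathcal{KL}$, $T,\varepsilon>0$ and $y\in K$.*

*(a) If (1) is $(\beta,K,\varepsilon)$-incrementally practically stable, then $\{y\}$ is $(T,\beta,K,\varepsilon)$-practically approximating.*

*(b) If (1) is $(\beta,K)$-incrementally stable, then $\{y\}$ is $(T,\beta,K,\varepsilon)$-asymptotically approximating.* □

*Remark 1.* The vanishing of the entropy does not depend on the presence of $r$ in the tolerances (3) and (4). If $\beta(r+\varepsilon,t)$ is tightened to $\beta(\varepsilon,t)$, in the manner of [7], replace $\{y\}$ by an $\varepsilon/2$-cover of $K$. This one set works for all $T$, because $\beta(\varepsilon/2,t)<\beta(\varepsilon,t)$. □

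## VI. Estimation entropy bounds

The four cases below are numbered as in [1, Theorem 1].

**Theorem 1** (Upper bounds). *Let $\beta\in\mathcal{KL}$ and $\alpha,\varepsilon>0$.*

*(i) If (1) is $(\beta,K,\varepsilon)$-incrementally practically stable, then $h_p(\beta,K,2\varepsilon)=h_p(\beta,K,\varepsilon)=0$.*

*(ii) If (1) is $(\alpha,K,\varepsilon)$-incrementally practically stable, then $h_p(\alpha,K,\varepsilon)=0$.*

*(iii) If (1) is $(\beta,K)$-incrementally stable, then $h_c(\beta,K,\varepsilon)=h_a(\beta,K)=0$.*

*(iv) If (1) is $(\alpha,K)$-incrementally stable, then $h_a(\alpha,K)=0$.* □

The bound in [1] is $\bar cn$ in cases (i) and (iii), and $(M+\alpha)n$ in cases (ii) and (iv). By (2), both numbers are nonnegative, so these bounds follow from Theorem 1.

Case (iii) needs a comment. In [1] it is deduced from Lemma 3 of that paper, which uses the rate $\beta$ and a common disturbance, and thus concerns $h_c(\beta,K,\varepsilon)$. The printed conclusion, however, is $h_p(\alpha,K,\varepsilon)\le\bar cn$, with an unrelated rate and independent disturbances. The next proposition and example settle the readings in which either or both of these changes are made.

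**Proposition 1.** *Let (1) be $(\beta,K)$-incrementally stable, and let $\gamma\in\mathcal{KL}$ be arbitrary.*

*(a) For every $\varepsilon>0$, $h_c(\gamma,K,\varepsilon)=0$.*

*(b) There is $\varepsilon_*\in[0,\infty]$ such that $h_p(\gamma,K,\varepsilon)=0$ for $\varepsilon>\varepsilon_*$, while for $0<\varepsilon<\varepsilon_*$ we have $s_p(T,\gamma,K,\varepsilon)=\infty$ for all large $T$.* □

In [1], entropy is defined under the proviso that finite approximating sets exist. With that proviso, the printed inequality therefore holds for every $\varepsilon\ne\varepsilon_*$. The exception cannot be removed.

**Example 1.** Let $D=[0,1]$, $K=\{(s,-s,b):0\le s\le\frac12\}$ with $b\in\{1,2\}$, and
$$\dot x_1=-x_1+(1+x_3)d,\qquad \dot x_2=-x_2+(1+x_3)d,\qquad \dot x_3=-2x_3 .$$
We may take $\bar\mu=0$, so that $\bar cn=0$. The system is $(\beta,K)$-incrementally stable with $\beta(r,t)=\sqrt r\,e^{-t}$. Let $\gamma(r,t)=e^{-2t}r$ if $b=1$, and $\gamma=\beta$ if $b=2$. In both cases $s_p(T,\gamma,K,1)$ is finite for every $T$, and yet $h_p(\gamma,K,1)=1$. □

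We turn to the lower bounds, which require no stability. Here we claim no new method: the proof is the volume comparison of [7, Proposition 3] and [6, Theorem 3.4], also used in [1].

**Theorem 2** (Lower bounds). *Suppose that $K$ has positive volume, and put*
$$\lambda:=\inf\{\operatorname{tr}f_x(x(t,x_0,0),0):x_0\in K,\ t\ge0\}.$$
*Then, for all $\beta\in\mathcal{KL}$ and $\alpha,\varepsilon>0$,*
$$h_p(\beta,K,\varepsilon)\ge\lambda,\qquad h_a(\alpha,K)\ge n\alpha+\lambda. \qquad\square$$

The number $\lambda$ is at least the infimum of $\operatorname{tr}f_x$ over all reachable states and all disturbance values. We thus recover [1, Theorem 2(i)] under two conditions that its proof uses tacitly: $K$ has positive volume, and the infimum runs over all times.

Part (ii) of that theorem claims the lower bound $(M+\alpha)n+\inf\operatorname{tr}f_x$ for both $h_p(\alpha,K,\varepsilon)$ and $h_a(\alpha,K)$. This fails even when $\bar\mu$ is chosen as small as possible.

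**Example 2.** For $\dot x=x$, $K=[0,1]$, $D=\{0\}$ and $\bar\mu=1$, the claimed lower bound is $2+\alpha$. Both entropies are at most $1+\alpha$. □

## VII. Robust state estimation

Zero entropy has an operational counterpart. Suppose that (1) is $(\alpha,K,\varepsilon)$-incrementally practically stable, and fix a $d_0$-cover $S$ of $K$ for some $d_0>0$. At time $0$, the encoder transmits a point $y\in S$ with $|x_0-y|\le d_0$, and it sends nothing afterwards. The decoder outputs $\nu(t)=x(t,y,0)$. Definition 1 with $d'=0$ gives
$$|x(t,x_0,d)-\nu(t)|\le e^{-\alpha t}d_0+\varepsilon,\qquad t\ge0 .$$

The periodic scheme of [1, Theorem 3] has a stated error bound with the same decaying term and an offset of at least $2\varepsilon$. A single message therefore achieves that accuracy. We do not analyse the periodic scheme itself.

## VIII. Conclusions and future work

Each incremental stability property of [1] makes one initial state an approximating set of the matching kind, so the corresponding entropy vanishes. When stability is assumed only for a common disturbance and approximation is required for independent ones, the entropy is zero or infinite away from one critical accuracy. Determining its value at that accuracy for general systems is left for future work.

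## Appendix

### A. Proof of Lemma 1

Let $x_0\in K$ and $t\ge0$, and recall that $\beta(\cdot,t)$ is strictly increasing. In case (a), for all $d,d'\in\mathcal D$,
$$\Delta(t)\le\beta(r,t)+\varepsilon<\beta(r+\varepsilon,t)+\varepsilon,$$
which is (4). In case (b), for all $d=d'\in\mathcal D$,
$$\Delta(t)\le\beta(r,t)<\beta(r+\varepsilon,t),$$
which is (3). □

### B. Proof of Theorem 1

In case (i), Lemma 1(a) gives $1\le s_p(T,\beta,K,2\varepsilon)\le s_p(T,\beta,K,\varepsilon)=1$ for all $T$. In case (iii), Lemma 1(b) gives $1\le s_c\le s_a=1$ for all $T$ and $\varepsilon$. Since $\log1=0$, the entropies vanish. Cases (ii) and (iv) are the instances $\beta(r,t)=e^{-\alpha t}r$ of (i) and (iii). □

### C. Proof of Proposition 1

For $\eta>0$, choose $\delta\in(0,\eta]$ with $\beta(\delta,0)\le\eta$, and let $S_\eta$ be a $\delta$-cover of $K$. This set does not depend on $T$. By stability, for every $z\in K$ there is $y\in S_\eta$ such that
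$$|z-y|\le\eta,\qquad |x(t,z,d')-x(t,y,d')|\le\eta\quad\text{for all }t\ge0,\ d'\in\mathcal D. \tag{5}$$

(a) Take $\eta=\varepsilon$ and $z=x_0$ in (5). For $d=d'$ we get $\Delta(t)\le\varepsilon<\gamma(r+\varepsilon,t)+\varepsilon$. Hence $s_c(T,\gamma,K,\varepsilon)\le\#S_\varepsilon$ for all $T$, and the entropy is zero.

(b) Let $E$ be the set of $\varepsilon>0$ such that $s_p(T,\gamma,K,\varepsilon)$ is finite for all $T$. Put $\varepsilon_*=\inf E$, with $\inf\emptyset=\infty$. If $0<\varepsilon<\varepsilon_*$, then $s_p$ is infinite for some $T$, and so for all larger $T$.

If $\varepsilon>\varepsilon_*$, write $\varepsilon=\varepsilon_0+\eta$ with $\varepsilon_0\in E$ and $\eta>0$. Given $T$, $x_0$, $d$ and $d'$, there is $z\in K$ with
$$|x(t,x_0,d)-x(t,z,d')|<\gamma(|x_0-z|+\varepsilon_0,t)+\varepsilon_0,\qquad t\in[0,T].$$
Choose $y\in S_\eta$ as in (5), so that $|x_0-z|\le r+\eta$. The triangle inequality, used as in the proof of [1, Lemma 1], gives
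$$\Delta(t)<\gamma(r+\eta+\varepsilon_0,t)+\varepsilon_0+\eta=\gamma(r+\varepsilon,t)+\varepsilon,\qquad t\in[0,T].$$
Hence $s_p(T,\gamma,K,\varepsilon)\le\#S_\eta$ for all $T$, and the entropy is zero. □

### D. Proof of Theorem 2

We may assume $\lambda>-\infty$. The map $\varphi=x(T,\cdot,0)$ is injective and $C^1$. Liouville's formula [10, Lemma 3.11] gives, for $x_0\in K$,
$$\det\varphi'(x_0)=\exp\int_0^T\operatorname{tr}f_x(x(t,x_0,0),0)\,dt\ge e^{\lambda T}.$$
By a change of variables, $\operatorname{vol}\varphi(K)\ge e^{\lambda T}\operatorname{vol}K$.

Let $S$ be an approximating set, and take $d=d'=0$ and $t=T$ in Definition 2. Then the balls $B(\varphi(y),\rho)$, $y\in S$, cover $\varphi(K)$, where

- $\rho=\beta(\operatorname{diam}K+\varepsilon,0)+\varepsilon$ in the practical case;
- $\rho=e^{-\alpha T}(\operatorname{diam}K+\varepsilon)$ in the asymptotic case with rate $\alpha$.

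Therefore $\#S\ge e^{\lambda T}\operatorname{vol}K/(2\rho)^n$. Taking logarithms, dividing by $T$ and letting $T\to\infty$ proves both bounds. □

### E. Verification of Examples 1 and 2

*Example 1.* The Jacobian has rows $(-1,0,d)$, $(0,-1,d)$ and $(0,0,-2)$, so $\mu(f_x)=d-1\le0$. Every solution from $K$ has $x_3(t)=be^{-2t}$. If $x_0-y=(u,-u,0)$, then $r=|u|$, and the two solutions differ by $(ue^{-t}+w(t),\,-ue^{-t}+w(t),\,0)$, where
$$w(t)=\int_0^te^{-(t-\tau)}(1+be^{-2\tau})\big(d(\tau)-d'(\tau)\big)\,d\tau .$$
Thus $\Delta(t)=re^{-t}+|w(t)|$. For $d=d'$ this equals $re^{-t}$, which is less than $\sqrt r\,e^{-t}$ for $0<r\le\frac12$. This proves stability.

For arbitrary $d,d'$ we have $|d-d'|\le1$, and so
$$\Delta(t)\le re^{-t}+1+(b-1)e^{-t}-be^{-2t},$$
with equality when $d\equiv1$ and $d'\equiv0$. This pair is therefore the worst case at every time. For it, condition (4) with rate $\gamma$ and $\varepsilon=1$ is equivalent to
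$$r(e^T-1)<2\quad\text{if }b=1,\qquad\qquad 1+r-\sqrt{1+r}<2e^{-T}\quad\text{if }b=2 .$$

Let $T\ge\log2$. We have $e^T/2\le e^T-1\le e^T$ and $r/2\le1+r-\sqrt{1+r}\le r$. Hence each condition holds if $r<2e^{-T}$ and fails if $r\ge4e^{-T}$. It follows that every $e^{-T}$-cover of $K$ is practically approximating, and that every practically approximating set is a $4e^{-T}$-cover. Since $K$ is isometric to $[0,\frac12]$,
$$e^T/16\le s_p(T,\gamma,K,1)\le e^T .$$
So $h_p(\gamma,K,1)=1$. Finiteness of $s_p$ for smaller $T$ follows from monotonicity. □

*Example 2.* Put $\delta=\frac\varepsilon2e^{-(1+\alpha)T}$. The interval $[0,1]$ has a $\delta$-cover with at most $1+1/\delta$ points. If $r\le\delta$ and $t\in[0,T]$, then $\Delta(t)=e^tr<\varepsilon e^{-\alpha t}$, so both (3) and (4) hold. Hence $s_a$ and $s_p$ are at most $1+\frac2\varepsilon e^{(1+\alpha)T}$, and both entropies are at most $1+\alpha$. □
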